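# Resting State Distributions Determine Stimulation Responses and Connectivity in Stable, Nondegenerate Feedback Networks with On/Off Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for recovering feedback networks from fMRI are tested on nonlinear continuous-time models but usually justified for simpler linear ones. We ask what data from the continuous-time models determine. We consider stable, real analytic systems driven by unobserved on/off inputs and measured indirectly, with Gaussian noise, at a fixed repetition time (TR). The inputs switch one at a time, at rates bounded above and away from zero, and may otherwise depend arbitrarily on each other and on the past. Different input patterns must have different steady-state signals. The TR must avoid a discrete set of resonant values, but may be arbitrarily long.

Within this class, we prove that the distribution of the data determines the number of inputs and, up to their relabeling, the continuous-time response to every on/off stimulation protocol. For networks with one input per region and unknown nonlinear hemodynamics, it determines the equation of every responsive recorded region, up to a self-term and conventions of origin, sign and labeling. Feedback and unrecorded regions are allowed. For linear networks with balloon hemodynamics and Markov inputs, on a compact parameter box satisfying these assumptions and a sign convention, finitely many lagged moments estimate the connections among recorded regions at a polynomial rate.

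## 1 Introduction and Background

A resting brain is continually perturbed by events that nobody records. Their effects travel around feedback loops in tens of milliseconds and pass through regions left out of the analysis. They reach the scanner through a nonlinear vascular response that varies across the brain, and are then sampled, with noise, every second or two. Each of these steps obstructs causal inference (Ramsey et al., 2010), and it has been argued that confounding alone is insurmountable (Mehler & Kording, 2018).

Sanchez-Romero et al. (2018) compared search procedures on cyclic networks simulated as in Smith et al. (2011), with two-state random inputs driving a Dynamic Causal Model (DCM; Friston et al., 2003). Their two new procedures, FASK and Two-Step, often did well, but inhibitory 2-cycles were hard to recover. They closed by asking for a scalable procedure that tolerates both feedback and unmeasured confounders. Their theory concerns linear equations among the measured variables, which the simulated data do not obey. This leaves open whether such data determine the network at all.

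Existing theorems remove some of the obstacles. Non-Gaussianity identifies linear cyclic models up to an equivalence class (Lacerda et al., 2008), and linear autoregressions after subsampling or aggregation (Gong et al., 2015, 2017). In continuous time, Recke & Hansen (2026) use higher cumulants of a directly observed linear system. Garcez Vicente & Salehkaleybar (2026) give graphical conditions for linear systems with 2-cycles or latent variables. Wang et al. (2026) and Wang & Qiao (2026) allow nonlinear latent dynamics, but observe the whole state through an instantaneous map. For DCM itself, Fales et al. (2026) prove identifiability with known stimuli and a fixed linear hemodynamic response. Tolle et al. (2026) identify nonlinear neural dynamics using interventions.

The closest idea to ours comes from blind deconvolution, where a finite input alphabet can replace independence assumptions for linear discrete-time filters (Gamboa & Gassiat, 1996).

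In this paper we show that on/off inputs suffice for stable nonlinear continuous-time systems that are partly observed and slowly sampled, under the five assumptions of Section 2.2. The observational distribution then determines the result of every experiment that prescribes the inputs. The direct causes of the recorded regions follow, and so does a consistent estimator for the simulation model. Proofs are in the Supplementary Material.

## 2 Methods: Data Generation

### 2.1 Switched Systems and Networks

A *model* has a state $x(t)\in\mathbb R^d$, inputs $u(t)\in\{0,1\}^p$, and data $y_k\in\mathbb R^n$:

$$dx/dt=f_{u(t)}(x),\qquad \tilde y(t)=g(x(t)),\qquad y_k=\tilde y(k\Delta)+e_k\quad(k\in\mathbb Z).\tag{1}$$

Only $n$ and the TR, $\Delta$, are known. A value of $u$ is a *mode*, and a *switch* changes one input. A *path* $\pi=(u^0,\dots,u^r)$ is a sequence of modes joined by switches. We write $\varphi^u_s$ for the flow of $f_u$.

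A *network* is a model of the form

$$dz_j/dt=F_j(z)+u_j\quad(j\le p),\qquad dh_i/dt=G_i(h_i,z_i),\quad \tilde y_i=g_i(h_i)\quad(i\le n),\tag{2}$$

with $F$ real analytic on $\mathbb R^p$. Here $z_j$ is the activity of region $j$, scaled so that its input has unit height, and $h_i$ is a hemodynamic state of any finite dimension. Regions $n+1,\dots,p$ are unrecorded. For $j\ne i$, the graph has an edge $j\to i$ when $\partial F_i/\partial z_j$ is not identically zero.

### 2.2 Assumptions

We assume the following:

1. **Stability.** The $f_u$ and $g$ are real analytic near a compact set $K$. This set contains $x(t)$ for all $t$ and is forward invariant in every mode. Each $f_u$ has an equilibrium $x_u\in K$ that attracts all of $K$, and the eigenvalues of $Df_u(x_u)$ have negative real parts.

2. **Random switching.** The inputs change by single switches, finitely many in finite time. There is a constant $\Lambda\ge1$ with the following property. Given the history of $(x,u)$ up to any time $s$, the probability of following a given path from $u(s)$ during $(s,s+T)$, with switch times $t_1<\dots<t_r$, has a density between $\Lambda^{-r}e^{-\Lambda T}$ and $\Lambda^r$.

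3. **Indirect, noisy measurement.** $Dg\cdot f_u$ does not depend on $u$. The noise is a centered Gaussian process independent of $(x,u)$, with any covariance across regions and times.

4. **Separation.** The *levels* $b_u=g(x_u)$ are distinct.

5. **No resonance**, as defined below.

Assumption 2 holds whenever the conditional switching rates are bounded above and away from zero. The inputs need not be independent, Markov or stationary, and their rates may depend on the neural state. The first part of Assumption 3 holds in every network.

For Assumption 5, let $M_v$ be the set of nonempty finite sums of eigenvalues of $Df_v(x_v)$, with repetition allowed. By Lemma 1, the step response $S_{uv}(s)=g(\varphi^v_sx_u)$ to a switch $u\to v$ equals, for large $s$, $b_v$ plus a nonzero series of terms $Q_\mu(s)e^{\mu s}$. Here $\mu\in M_v$ and $Q_\mu$ is a polynomial. Let $-\rho_{uv}$ be the largest real part that occurs.

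*We require, for each switch, that no two distinct members of $M_v$ with real part $-\rho_{uv}$ differ by an integer multiple of $2\pi\mathrm i/\Delta$.*

This is a nonlinear version of the sampling condition of Kalman et al. (1963). For a given model it excludes only finitely many arithmetic progressions of TRs, and none if the eigenvalues are real.

## 3 Methods: Identification from Quiet Periods

The argument has four steps.

First, the noise can be removed from the distribution because the signal is bounded.

Second, a long period without switches can be recognized from the noiseless samples, and it leaves the system near an equilibrium. Conditioning on such a period prepares the system as an experimenter would.

Third, the sample sequences produced by $r$ well separated switches form a set of dimension at most $r$. Any explanation with more switches spreads its probability over more dimensions, so switches can be counted.

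Fourth, the size of the decaying tail of a response tells how long ago the switch occurred. This supplies a clock finer than the TR, without knowledge of the switching rates. Analyticity then extends the conclusion from well separated switches to all protocols.

## 4 Identification Results

### 4.1 Stimulation Responses

A *protocol* is a path $\pi$ together with switch times $t=(t_1<\dots<t_r)$. Its *response* $R_\pi(t;s)$ is the signal at time $s\in\mathbb R$ when the system rests at $x_{u^0}$ until $t_1$ and the inputs are made to follow the protocol. Stars mark a second model.

**Theorem 1.** *Suppose two models satisfy Assumptions 1–5 and give the same distribution to $(y_k)_{k\in\mathbb Z}$. Then $p^*=p$. After permuting the inputs of one model, and exchanging on with off for some of them,*

$$R_\pi(t;s)=R^*_\pi(t;s)$$

*for every protocol and every real $s$.*

The two models may have different state dimensions, input distributions and noise covariances. The conclusion covers protocols and response times much shorter than the TR.

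### 4.2 Network Structure

Some changes to a network cannot affect the data. We may renumber the unrecorded regions or translate $z$. We may also *reverse the polarity* of a region, replacing $(z_j,u_j)$ by $(-z_j,1-u_j)$. Call a recorded region *responsive* if some protocol starting from mode $0$ changes its signal.

**Theorem 2.** *Suppose two networks with responsive recorded regions satisfy the hypotheses of Theorem 1. After the three changes just described, the following hold.*

*(a) For each recorded region $i$, the difference $F_i-F_i^*$ depends on $z_i$ alone. In particular, the networks have the same edges into recorded regions, whether from recorded or unrecorded ones.*

*(b) Suppose also that there is no direction in $\mathbb R^p$ along which all the functions $\partial F_i/\partial z_j$, for $i\le n$ and $j\ne i$, are constant. Then $F=F^*$.*

Part (b) applies, for example, to $F_i=-z_i+\sum_jA_{ij}\tanh z_j$ when every region has an edge into some other recorded region. Even the connections among unrecorded regions are then determined.

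The self-term in (a) cannot be removed in general. With $dz/dt=-\alpha z+u$, $dh/dt=-\beta h+z$ and $\tilde y=h$, exchanging $\alpha$ and $\beta$ leaves the signal unchanged.

### 4.3 Sensitivities to Gaussian Inputs and Resonant Sampling

**Covariances do not suffice.** Take two regions with self-decay $-1$ and independent inputs with equal spectra.

- In one network, $1\to2$ has coefficient $\sqrt3$, and both hemodynamic transfer functions are $1/(s+1)$.
- In the other, $2\to1$ has coefficient $\sqrt3$, and the transfer functions are $1/(s+2)$ for region 1 and $(2-s)/(s+1)^2$ for region 2.

Both networks give the input spectrum times

$$\frac1{(1+\omega^2)^2}\begin{pmatrix}1&\sqrt3/(1-\mathrm i\omega)\\ \sqrt3/(1+\mathrm i\omega)&(4+\omega^2)/(1+\omega^2)\end{pmatrix}.$$

So lagged covariances cannot orient this edge at any TR, and with centered Gaussian inputs nothing can. With two-state Markov inputs, both networks satisfy our assumptions and Theorem 2 distinguishes them. The example uses the non-minimum-phase effect discussed by Solo (2015).

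**Assumption 5 cannot be dropped.** Let $\Delta=1$, and take the linear model with impulse response $H(s)=e^{-s}-e^{-2s}$. Put

$$\chi(s)=s-\log(1+0.1\sin2\pi s),\qquad H^*=(H\circ\chi)\chi',\qquad u^*(t)=u(-\chi(-t)).$$

Then $H^*$ is a finite sum of damped exponentials with $H^*(0)=0$, and the starred model satisfies Assumptions 1–4. A change of variables gives $\tilde y^*(k)=\tilde y(k)$ for all integers $k$, although the step responses differ.

## 5 Balloon Model Results

### 5.1 Identification

The generating model described by Sanchez-Romero et al. (2018, Section 2.1), before temporal filtering, has $F(z)=Az$ and two-state inputs. We take these to be independent stationary Markov chains with positive rates. In each recorded region, inflow $J$, volume $V$ and deoxyhemoglobin $D$ obey the balloon equations (Friston et al., 2003):

$$J''=\epsilon z-\kappa J'-\gamma(J-1),\qquad \tau V'=J-V^{1/\alpha},$$

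$$\tau D'=J\,\frac{1-(1-E)^{1/J}}{E}-DV^{1/\alpha-1},\qquad \tilde y=k_1(1-D)+k_2(1-D/V)+k_3(1-V).$$

The parameters are unknown and vary by region, with $\epsilon,\kappa,\gamma,\tau,\alpha>0$ and $0<E<1$. The noise is white and Gaussian.

Call such a model *regular* if three conditions hold: $A$ is stable, inflow stays bounded away from zero over all input histories, and each steady-state signal has positive derivative in $z_i$ over the range of steady states.

**Corollary 1.** *A regular balloon model satisfies Assumptions 1–3.*

*If $p=n$, it satisfies Assumption 4. If $p>n$, fix a negative diagonal and a graph in which every unrecorded region has a directed path to a recorded one. Assumption 4 then fails only on a null set of edge coefficients.*

*Among regular models satisfying Assumptions 4 and 5, the distribution determines every $A_{ij}$ with $i\le n$ and $j\ne i$, up to polarity and the numbering of unrecorded regions.*

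Polarity does not affect the product of the coefficients around a cycle. Amplifying and control cycles among recorded regions are therefore distinguished, even when $A_{ij}=-A_{ji}$.

Assumption 5 is mild when the neural dynamics are fast. Supplementary Material C gives open conditions under which it holds for every $\Delta<\pi/\max_i\omega_i$, where $\omega_i^2=\gamma_i-\kappa_i^2/4$. For the usual values $\kappa=0.65$ and $\gamma=0.41$, this bound is about 5.7 seconds.

### 5.2 Estimation

Fix $p$. Let $\theta$ collect $A$, the balloon parameters, the switching rates and the noise variances. Let $a(\theta)$ list the $A_{ij}$ with $i,j\le n$ and $i\ne j$. We fix polarity by requiring $(A^{-1})_{ii}<0$ for $i\le n$, so that a region's own input raises its steady-state signal.

**Theorem 3.** *Let $\Theta$ be a compact box of regular balloon models, all satisfying Assumptions 4 and 5 and this sign convention. There are a finite list of lagged moments $m(\theta)$ and a $\beta>0$ with the following property. If $\hat\theta$ minimizes over $\Theta$ the distance to the sample moments of $T$ consecutive volumes, then*

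$$|a(\hat\theta)-a(\theta)|=O_P(T^{-\beta})\quad\text{for every }\theta\in\Theta.$$

*For almost every $\theta\in\Theta$, the error is $O_P(T^{-1/2})$.*

Thresholding the estimates at $1/\log T$ therefore recovers the signed graph on the recorded regions with probability tending to one.

## 6 Discussion

Under our assumptions, feedback, unrecorded regions, unknown hemodynamics, slow sampling and noise can all be present without concealing the direct causes of a recorded region. In particular, the difficulty with inhibitory 2-cycles is not a failure of identifiability.

The constants in Theorem 3 are not explicit, and the estimator requires a global minimization. We make no claim about ten-minute scans or voxel-level problems, so the scalable procedure requested by Sanchez-Romero et al. remains to be found. The on/off form of the inputs is also a substantive hypothesis about the brain. Our proofs do not cover diffusive neural noise, multistable dynamics or pure time delays.

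## Supplementary Material A

### Identification of the Responses

Rescale time so that $\Delta=1$, and fix two models satisfying Assumptions 1–5. By compactness and stability, $\varphi^u_sx\to x_u$ uniformly on $K$. The flows are analytic on the basin of $x_u$, which is an open set containing $K$.

We use two classical results.

- **Poincaré–Dulac** (Ilyashenko & Yakovenko, 2008, Section 5). Consider an analytic vector field near an equilibrium whose eigenvalues $\lambda_a$ have negative real parts. There are holomorphic coordinates $\zeta$ in which the linear part is in Jordan form, and the only nonlinear terms in the equation for $\zeta_a$ are monomials $\zeta^\alpha$ with $\alpha\cdot\lambda=\lambda_a$.
- **Frisch (1967).** The ring of functions real analytic near a closed box is Noetherian. For related finiteness arguments in system identification, see Sontag (2002).

**Lemma 1.** *For $x\in K$ and large $s$,*

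$$g(\varphi^v_sx)=b_v+\sum_{\mu\in M_v}Q_\mu(x;s)e^{\mu s}.\tag{3}$$

*Each $Q_\mu$ is a polynomial in $s$ whose coefficients are analytic in $x$. The series converges, and both it and its termwise derivative are asymptotic expansions as $s\to\infty$. For a switch $u\to v$, some $Q_\mu(x_u;\cdot)$ is nonzero.*

**Proof.** After a fixed time, trajectories from $K$ stay in the Poincaré–Dulac chart. A nonlinear monomial in the equation for $\zeta_a$ involves only coordinates whose eigenvalues have larger real part. By induction, $\zeta_a(s)$ is $e^{\lambda_as}$ times a polynomial in $s$ and the initial coordinates.

Substitute these solutions into the absolutely convergent Taylor series of $g$ and collect exponents. The Taylor remainder of order $m$ and its time derivative are $O(|\zeta(s)|^m)$, which gives the asymptotic statements.

If every $Q_\mu(x_u;\cdot)$ vanished, the analytic function $S_{uv}$ would be constant. This contradicts $b_u\ne b_v$. ∎

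Sampled expansions are unique once exponents congruent modulo $2\pi\mathrm i$ are merged. To see this, suppose a finite sum $\sum_aP_a(k)\omega_a^k$ tends to zero, where the $P_a$ are polynomials and the $\omega_a$ are distinct and of modulus one. Dividing by the highest power of $k$ and averaging the squared norm over $k$ shows that every $P_a$ vanishes. Apply this at each real part in turn.

By Assumption 5, the leading terms of $S_{uv}$ and of its derivative $\dot S_{uv}$ survive sampling on any translate of the integers. In particular,

$$\dot S_{uv}(m)\ne0\quad\text{for some integer }m\ge1.\tag{4}$$

**Definition 1.** A sequence is *quiet* if it is an initial segment of $(g(\varphi^u_kx))_{k\ge0}$, for some mode $u$ and some $x\in K$ in one of the two models.

**Lemma 2.** *There are integers $N$ and $W_1$ with the following properties.*

*(a) Two quiet sequences that agree in their first $N+1$ terms agree throughout.*

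*(b) Let $a'-a\ge W_1$ be integers. In either model, fix the history up to time $a+N$, and a path with at least one switch to be followed during $(a+N,a')$. The switch times for which $\tilde y(a),\dots,\tilde y(a')$ is quiet form a Lebesgue null set.*

**Proof.** (a) Choose two modes, each from either model. The differences of their $k$th samples are analytic functions of the two initial states, on the product of the basins. Cover the product of the compact state sets by finitely many closed boxes inside that product. On each box, Frisch's theorem shows that finitely many of these functions generate the ideal of all of them. Take the largest index needed over all boxes and pairs of modes.

(b) By (a), quietness allows at most one value of $\tilde y(a')$. Put $T=a'-a-N$. Then

$$\tilde y(a')=g\big(\varphi^{u^r}_{d_r}\circ\dots\circ\varphi^{u^0}_{d_0}\,x(a+N)\big),\qquad d_j\ge0,\quad \sum_j d_j=T.$$

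This function of the durations is continuous on the simplex and analytic in its interior. At the vertices $d_0=T$ and $d_1=T$, its values tend uniformly to $b_{u^0}$ and $b_{u^1}$ as $T\to\infty$. These levels differ. So for large $T$ the function is nonconstant, and its level sets are null. ∎

**Lemma 3.** *Put $c=N+1$. There is an integer $W_2$ with the following property. In either model, start anywhere in $K$ at time $-W_2$, and follow any path with $r\ge1$ switches at times in $(0,c)$. For almost all switch times, the Jacobian of $(\tilde y(k))_{c\le k\le W_2}$ with respect to those times has rank at least $\min(r,2)$.*

**Proof.** These samples are analytic on the larger connected domain $-W_2<t_1<\dots<t_r<c$. Their derivatives extend continuously to $t_r=c$. It is therefore enough to find one point with $t_r=c$ at which the rank is attained.

Let $\Phi_j$ be the flow along the protocol from time $t_j$ to time $k$. Then

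$$\frac{\partial\tilde y(k)}{\partial t_j}=D(g\circ\Phi_j)(x(t_j))\,\big(f_{u^{j-1}}-f_{u^j}\big)(x(t_j)).\tag{5}$$

Let $v\to w$ be the last switch, and use (4) to choose $m$ with $\dot S_{vw}(m)\ne0$. At $t_r=c$, Assumption 3 gives $\partial\tilde y(c)/\partial t_r=0$. By (5), $\partial\tilde y(c+m)/\partial t_r$ is a continuous function of $x(c)$, equal to $-\dot S_{vw}(m)$ at $x_v$. It is thus nonzero on an open neighborhood $O$ of $x_v$. If $r=1$, a large $W_2$ ensures $x(c)\in O$, and we are done.

If $r\ge2$, let $u$ be the mode before $v$. Choose $d$ with $\varphi^v_dx_u\in O$ and $\dot S_{uv}(d)\ne0$. Put $t_{r-1}=c-d$, and put any earlier switches in $(-W_2,-W_2+1)$. For large $W_2$, the state $x(t_{r-1})$ is close to $x_u$, uniformly in the starting state and the earlier path.

Then $x(c)\in O$, and $\partial\tilde y(c)/\partial t_{r-1}$ is close to $-\dot S_{uv}(d)\ne0$. So the last column of the Jacobian is nonzero but vanishes at sample $c$, where the preceding column does not. The two columns are independent.

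There are finitely many triples $(u,v,w)$, so one $W_2$ serves for all paths. ∎

**Lemma 4.** *Suppose the two models give the same distribution to the data. Then they have the same levels and, when modes are matched by level, the same switches.*

*There is also a $W$ with the following property. For every protocol $(\pi,t)$ whose gaps $t_{j+1}-t_j$ are at least $W$, there are times $t'$ with $|t_j'-t_j|\le c$ and*

$$R_\pi(t;k)=R^*_\pi(t';k)\qquad\text{for all }k\in\mathbb Z.$$

**Proof.** *Removing the noise.* Consider finitely many samples and a vector $\xi$. Since $\tilde y$ is bounded,

$$\lambda^{-2}\log \mathbb E\exp(\lambda\,\xi\cdot y)\longrightarrow\tfrac12\operatorname{Var}(\xi\cdot e)\qquad(\lambda\to\infty).$$

So the noise covariances agree. Dividing characteristic functions shows that the distributions of $(\tilde y(k))_k$ agree.

*Preparing an equilibrium.* Let $\varepsilon>0$ be less than a third of the smallest distance between distinct levels, pooling both models. Fix a mode $u^0$ of the first model. Let $E_L$ be the event that $\tilde y(-L),\dots,\tilde y(0)$ is quiet and $|\tilde y(0)-b_{u^0}|<\varepsilon$.

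For large $L$, this event occurs whenever the first model remains in mode $u^0$ throughout $[-L,0]$. It therefore has positive probability, which is the same in both models.

By Lemma 2(b) and Assumption 2, on $E_L$ there is almost surely no switch in $(-L+N,0)$, in either model. The state at time $0$ is then within a uniform $o(1)$ of the equilibrium of the current mode, as $L\to\infty$. For large $L$ that mode must have level $b_{u^0}$. By symmetry the two sets of levels coincide, and Assumption 4 gives a bijection of modes.

*Comparing the futures.* Put $a_j=\lfloor t_j\rfloor$. After an integer translation, $a_1=0$. Choose any integer horizon $a_{r+1}\ge a_r+W$, and let $B=\prod_{j\le r}[a_j,a_j+1]$. Write $Y_\pi(t)=(R_\pi(t;k))_{1\le k\le a_{r+1}}$.

Given $E_L$, the future samples have the same distribution in both models. The event $E_L$ depends only on the history up to time $0$. We may therefore apply the lower bound of Assumption 2 in the first model and the upper bound in the second. Letting $L\to\infty$ gives, for every bounded continuous $\psi\ge0$,

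$$\int_B\psi(Y_\pi(t))\,dt\ \le\ C\sum_{\pi'}\Lambda^{r'}\int_{0<t'_1<\dots<t'_{r'}<a_{r+1}}\psi(Y^*_{\pi'}(t'))\,dt'.\tag{6}$$

The sum is over paths $\pi'$ of the second model starting at $u^0$, with $r'\ge0$ switches. The limit is justified by continuity in the initial state and dominated convergence, since $\sum_{r'}(p^*\Lambda a_{r+1})^{r'}/r'!$ is finite. Thus (6) is an inequality between finite Borel measures.

*Counting switches.* The left measure is carried by $\Gamma=Y_\pi(B)$. For $W$ large, each sequence in $\Gamma$ is quiet from $a_j+1$ to $a_{j+1}$, and is within $\varepsilon$ of $b_{u^j}$ at $a_{j+1}$.

Consider the times $t'$ with $Y^*_{\pi'}(t')\in\Gamma$. By Lemma 2(b) and Fubini's theorem, outside a null set all these switches lie in the clusters $(a_j,a_j+c)$. For $W$ large, the mode after cluster $j$ must have level $b_{u^j}$. Hence every cluster contains a switch.

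Suppose $r'>r$, and take $W\ge W_2+c+1$. The samples from $a_j+c$ to $a_j+W_2$ do not depend on later clusters, so the Jacobian of these samples is block triangular. By Lemma 3 and Fubini's theorem, its rank is at least $r+1$ almost everywhere.

Near a point of such rank, some $r+1$ sample coordinates form a submersion. The corresponding projection of $\Gamma$ is null in $\mathbb R^{r+1}$, because it is a Lipschitz image of an $r$-dimensional box. Its preimage under the submersion is null too. So this term of (6) gives $\Gamma$ no mass.

Only $\pi'=\pi$ remains, with one switch per cluster. Hence $\pi$ is a path of the second model. Taking $r=1$ and using symmetry shows that the switches coincide.

Moreover, for almost every $t\in B$, the sequence $Y_\pi(t)$ lies in the compact set $Y^*_\pi\big(\prod_j[a_j,a_j+c]\big)$. By continuity this holds for every $t\in B$. Let $a_{r+1}\to\infty$ and take a convergent subsequence of the matching times. For $k\le0$, both responses equal $b_{u^0}$. ∎

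**Proof of Theorem 1.** By Lemma 4, matching levels is an isomorphism of hypercube graphs. So $p^*=p$, and the matching consists of a permutation of inputs and exchanges of on with off. Relabel so that it is the identity. The case $r=1$ of Lemma 4, with the uniqueness of sampled expansions, gives $\rho_{vw}=\rho^*_{vw}$ for every switch.

We claim that there is a $W'\ge\max(W,3c+1)$, independent of $r$, such that every protocol with gaps at least $W'$ has two properties:

(i) $R_\pi(t;\cdot)=R^*_\pi(t;\cdot)$.

(ii) If $\sigma\in\mathbb R$, $|t'_j-t_j|\le c$ for all $j$, and

$$R_\pi(t;k-\sigma)=R^*_\pi(t';k-\sigma)\quad\text{for all }k\in\mathbb Z,\tag{7}$$

then $t'=t$.

We use induction on $r$. The case $r=0$ is the equality of levels. For $r\ge1$, translate time so that $t_r=0$. Let $v\to w$ be the last switch, and let $(\pi^-,t^-)$ be the protocol without it. Applying Lemma 4 to the times $t_j+\sigma$ shows that (7) has a solution $t'$ for every $\sigma$. Take any such solution.

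*The earlier switches.* Suppose $r\ge2$. The sampled responses to $(\pi^-,t^-)$ in the first model and to $(\pi^-,t'^-)$ in the second agree up to time $-c$. Both are quiet from time $t_{r-1}+c$ onward, and at least $N+1$ samples lie between these two times. By Lemma 2(a) they agree forever. Property (ii) for $r-1$ then gives $t'^-=t^-$.

*The last switch.* Choose $\mu\in M^*_w$ with real part $-\rho_{vw}$ and $Q^*_\mu(x_v^*;\cdot)\ne0$. Let this polynomial have degree $\ell$ and leading coefficient $q$.

For $\tau\in[-c,c]$, let $\xi(\tau)$ be the state of the second model at time $\tau$ under $(\pi^-,t^-)$. In the expansion of $R^*_\pi(t^-,\tau;s)$, the polynomial multiplying $e^{\mu s}$ is

$$P^*_\tau(s)=e^{-\mu\tau}Q^*_\mu(\xi(\tau);s-\tau).$$

Let $C(\tau)$ be its coefficient of $s^\ell$. As $W'\to\infty$, we have $\xi\to x_v^*$ in $C^1[-c,c]$, uniformly in the earlier protocol. Hence $C(\tau)\to qe^{-\mu\tau}$ in $C^1$. The norm of the limit is $|q|e^{\rho_{vw}\tau}$, so $|C|$ is strictly increasing once $W'$ is large. One $W'$ serves for the finitely many switches $v\to w$.

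Now compare the terms of (7) whose exponents are congruent to $\mu$ modulo $2\pi\mathrm i$. By Assumption 5, the right side has only $\mu$, and the left side has at most one such exponent $\nu$. Let $P$ be its polynomial, taking $P=0$ and $\nu=\mu$ if there is none. This polynomial does not depend on $\sigma$. Uniqueness of sampled expansions gives

$$P^*_{t_r'}(s)=e^{(\mu-\nu)\sigma}P(s).$$

The factor has modulus one, so $|C(t'_r)|$ is the same for all $\sigma$ and all solutions. Since $|C|$ is strictly increasing, $t'_r$ is a single number $\tau$. The times $k-\sigma$ cover the real line, and therefore

$$R_\pi(t;s)=R^*_\pi(t^-,\tau;s)\qquad\text{for all real }s.$$

Suppose $\tau>0$. By (i) for $r-1$, the functions $R_\pi(t;\cdot)$ and $R_{\pi^-}(t^-;\cdot)$ then agree on $(0,\tau)$. Both are analytic on $(0,\infty)$, so they agree there. But their limits are $b_w\ne b_v$, a contradiction. The case $\tau<0$ is the same with the models exchanged. Hence $\tau=0$, which proves (i) and (ii).

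Finally, for $s>t_r$, both responses are analytic in the positive durations $t_2-t_1,\dots,t_r-t_{r-1},s-t_r$. They agree on an open set of durations, and hence for all durations. For $s\le t_r$, use the corresponding shorter path. ∎

## Supplementary Material B

### Identification of the Network

The calculation uses the notion of relative degree from nonlinear control (Isidori, 1995).

**Proof of Theorem 2.** After polarity reversals, Theorem 1 matches input $j$ of the first network with some input $j^*$ of the second. Start both networks at their equilibria for mode $0$. Apply the same finite list of modes to both, with nonnegative durations, and let $\mathcal R$ be the set of pairs of states reached. Simultaneous switches are limits of protocols, so the two signals agree on $\mathcal R$.

Let $I$ be the ideal of functions analytic near $K\times K^*$ that vanish on $\mathcal R$. Write $\equiv$ for congruence modulo $I$. Let $L$ be differentiation along the joint vector field of mode $0$, and put $\partial_j=\partial/\partial z_j+\partial/\partial z^*_{j^*}$. We need two properties of $I$.

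- *It is closed under $L$ and each $\partial_j$.* The set $\mathcal R$ is forward invariant in every mode, and $L+\partial_j$ is differentiation along the mode with only input $j$ on.
- *It is prime.* Suppose two functions are nonzero at the ends of two lists. Concatenate the lists. Each function is then analytic in the positive durations and continuous up to zero durations, and neither vanishes identically. So neither does their product.

Fix $i\le n$, and let $\gamma_k=(G_i\cdot\nabla_{h_i})^kg_i$. This depends only on $(h_i,z_i)$, and

$$L\gamma_k=\gamma_{k+1}+F_i\,\partial_i\gamma_k.\tag{8}$$

Suppose $\partial_i\gamma_k\equiv0$ for all $k$. Then $d\gamma_k/dt=\gamma_{k+1}$ along every protocol. At the starting equilibrium $G_i=0$, so $\gamma_k=0$ there for $k\ge1$. Analyticity on each successive interval makes every $\gamma_k$ constant. This contradicts responsiveness.

So there is a least $r$ with $\eta=\partial_i\gamma_r\not\equiv0$. By (8), $L^kg_i\equiv\gamma_k$ for $k\le r$. Thus $r$ is the least $k$ for which some $\partial_jL^kg_i\not\equiv0$, and at $k=r$ the only such $j$ is $i$.

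The same description holds in the second network. Since $g_i\equiv g_i^*$, we obtain $r^*=r$, $i^*=i$ and $\eta^*\equiv\eta$. Renumber the unrecorded regions so that $j^*=j$ for all $j$.

For $j\ne i$, equation (8) gives $\partial_jL^{r+1}g_i\equiv\eta\,\partial_jF_i$, and likewise in the second network. Hence $\eta\,(\partial_jF_i-\partial_jF_i^*)\equiv0$. Since $I$ is prime,

$$\partial_jF_i(z)\equiv\partial_jF_i^*(z^*).$$

Applying $\partial_1,\dots,\partial_p$ repeatedly shows that all Taylor coefficients agree. So, for every pair of states in $\mathcal R$,

$$\partial_jF_i(z+\zeta)=\partial_jF_i^*(z^*+\zeta)\qquad\text{for all }\zeta\in\mathbb R^p.\tag{9}$$

Translate both starting values of $z$ to $0$. Then (9) gives $\partial_jF_i=\partial_jF^*_i$ for $j\ne i$, which is (a).

Equation (9) now says that, on $\mathcal R$, the vector $z-z^*$ is a common period of the functions $\partial_jF_i$ with $i\le n$ and $j\ne i$. The common periods form a closed subgroup of $\mathbb R^p$. Under the hypothesis of (b) this subgroup contains no line, so it is discrete.

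Since $z-z^*$ starts at $0$ and moves continuously, $z\equiv z^*$. Applying $L$ gives $F(z)\equiv F^*(z^*)$. Applying the $\partial_j$ repeatedly and evaluating at the start gives $F=F^*$. ∎

## Supplementary Material C

### C1 Verification of the Assumptions

**Proof of Corollary 1.** The variables $(z,J,J')$ form a stable linear system. The closure of its states over all input histories is compact and forward invariant, with $0<J_-\le J\le J_+$.

The interval $[J_-^\alpha,J_+^\alpha]$ is then invariant for $V$. The equation for $D$ is linear, with forcing and decay rate bounded above and away from zero, so it also has a compact invariant interval. Let $K$ be the product of these sets.

Under constant input, $(z,J,J')$ converges, then $V$, and then $D$. The Jacobian is block triangular with stable blocks. This gives Assumption 1, and Assumptions 2 and 3 are immediate. Each recorded region is responsive because no row of $A^{-1}$ vanishes.

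By monotonicity, $b_u=b_v$ exactly when the first $n$ coordinates of $A^{-1}(u-v)$ vanish. For $p=n$ this forces $u=v$.

For $p>n$, fix $u\ne v$. Choose $j$ in the support of $u-v$ at least directed distance from the recorded regions. Give nonzero coefficients only to the edges of a shortest path from $j$ to a recorded region $i$. No other vertex of that path is in the support, so $[A^{-1}(u-v)]_i\ne0$. This rational function of the edge coefficients therefore vanishes only on a null set.

The last statement of the corollary is Theorem 2(a). ∎

**Open conditions for Assumption 5.** Suppose the inflow roots $\lambda_i=-\kappa_i/2+\mathrm i\omega_i$ are nonreal, with real parts in $(-R,-R/2)$ for some $R>0$. Suppose that in every mode all eigenvalues other than these and their conjugates have real part below $-R$. Suppose finally that for each $j$ some $i\le n$ has $[(\lambda_iI-A)^{-1}]_{ij}\ne0$.

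Then the inflow roots are the only members of $M_v$ with real part above $-R$, and their terms obey the linearized equations. The last condition puts such a term in $J_i$ after a switch of input $j$. It reaches $\tilde y_i$, because the linearized transfer function from $J$ to $\tilde y$ has a nonzero real numerator of degree at most one. Thus $\rho_{uv}<R$, and Assumption 5 holds when $\Delta<\pi/\max_i\omega_i$.

### C2 Estimation from Finitely Many Moments

**Lemma 5.** *Every lagged moment of $y$ is analytic in $\theta$ near $\Theta$, and its sample version has error $O_P(T^{-1/2})$.*

**Proof.** Fix $\theta_0\in\Theta$. We first show that, on a complex neighborhood of $\theta_0$ independent of the input history, $\tilde y(0)$ is bounded and holomorphic. We also show that it changes by at most $Ce^{-\delta m}$ when the inputs before time $-m$ are altered.

For $(z,J,J')$ these facts follow from the convolution formula.

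For $V$, the derivative of the right side with respect to $V$ has uniformly negative real part on a thin convex complex neighborhood of $[J_-^\alpha,J_+^\alpha]$. A solution started on the real solution for $\theta_0$ therefore stays within $O(|\theta-\theta_0|)$ of it. Solutions in this neighborhood contract exponentially, up to the difference in their forcing. Sending the starting time to $-\infty$ gives a uniform limit of holomorphic functions, together with the stated decay.

The equation for $D$ is linear, and its coefficient has uniformly negative real part, so the same facts hold for $D$ and hence for $\tilde y$.

Now set the inputs to zero before time $-m$ and telescope in $m$. Any lagged monomial in $\tilde y$ becomes a sum $\sum_m\Psi_m(\theta,u)$. Each term is holomorphic in $\theta$, is bounded by $Ce^{-\delta m}$, and depends on an input window of length $m+O(1)$.

On that window, the likelihood ratio of the input chains relative to $\theta_0$ is holomorphic in the rates. Its modulus is at most $C\exp\{C|\theta-\theta_0|(m+\mathcal N)\}$, where $\mathcal N$ is the number of switches. Since $\mathcal N$ is dominated by a Poisson variable of mean $O(m)$, this bound has expectation at most $Ce^{\delta m/2}$ on a small neighborhood of $\theta_0$.

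The series of expectations therefore converges uniformly, and the moments of $\tilde y$ are analytic. The moments of $y$ are polynomials in these and the noise variances.

The same approximation, with the exponential mixing of the input chains, makes the autocovariances of each monomial summable. Its sample mean thus has variance $O(1/T)$. ∎

**Proof of Theorem 3.** The moments determine the distribution, because the moment generating functions are finite. By Corollary 1, equal moments then imply equal connections among recorded regions, up to polarity. Modes are matched by level, so the sign convention excludes reversing a recorded region. Equal moments therefore imply $a(\theta)=a(\theta')$.

By Lemma 5 and Frisch's theorem on $\Theta\times\Theta$, equality of some finite list $m$ implies equality of all moments.

Łojasiewicz's inequality states that if two functions are analytic near a compact box, and the first vanishes wherever the second does, then the modulus of the first is bounded by a constant times a positive power of the modulus of the second (Bierstone & Milman, 1988). Applied to squared norms, it gives

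$$|a(\theta')-a(\theta)|\le C\,|m(\theta')-m(\theta)|^{2\beta}.$$

With $\hat m$ the vector of sample moments, $|m(\hat\theta)-m(\theta)|\le2|\hat m-m(\theta)|=O_P(T^{-1/2})$. This proves the first rate.

For the second, write $a=\Psi\circ m$. The function $\Psi$ on $\mathcal M=m(\Theta)$ has a compact subanalytic graph. By stratification (van den Dries & Miller, 1996), outside a subanalytic subset of lower dimension, $\mathcal M$ is locally a $C^1$ manifold and $\Psi$ is $C^1$.

At each such point $\xi$, local smoothness and the boundedness of $\Psi$ give $|\Psi(\xi')-\Psi(\xi)|\le C_\xi|\xi'-\xi|$ for all $\xi'\in\mathcal M$. The analytic map $m$ has rank $\dim\mathcal M$ almost everywhere on the box, so almost every $\theta$ is mapped to such a point. For those $\theta$, the error is $O_P(T^{-1/2})$. ∎
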